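\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\LL{\mathbf{L}}
\newcommand\MM{\mathbf{M}}
\newcommand\PP{\mathbf{P}}
\newcommand\II{\mathbf{I}}
\newcommand\SC{\mathrm{SC}}
\newcommand\Otil{\tilde{O}}
\newcommand\er{\mathcal{R}}
\newcommand\en{\mathcal{E}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Ghat{\hat{G}}
\newcommand\Sample{\textsc{Sample}}
\newcommand\Walk{\textsc{Walk}}
\newcommand\Trial{\textsc{Trial}}

\begin{document}

\title{Effective Resistances in Small Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to approximate effective resistances when the graph is read-only and the working memory is too small to hold it. Already for the special case of deciding whether a resistance is finite, the best published time--space tradeoff on sparse graphs with $m$ edges is $\Otil(m^2/S)$ time in space $S$.

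We beat this tradeoff for the numerical problem. For an unweighted simple graph and $\epsilon\ge 1/\mathrm{polylog}(m)$, we give a randomized algorithm that computes a $(1\pm\epsilon)$-approximate Schur complement onto a small superset of any $S$ vertices, and hence their effective resistances, in space $S\,m^{o(1)}$ and time
$m^{o(1)}\big(m^{3/2}S^{-1/2}+m^{2}S^{-3/2}\big)$.
For example, space $m^{1/2+o(1)}$ gives time $m^{5/4+o(1)}$. The algorithm (1) samples long random walks less often than short ones, which the Varopoulos--Carne bound permits, and (2) simulates each long walk on a private hierarchy of sparsifiers that is revealed only where the walk goes.

For simple $n$-vertex graphs with polynomially bounded integer weights and adjacency lists sorted by weight, we also approximate a single effective resistance in $\Otil(n^2\epsilon^{-3})$ time with $O(\log n)$ bits of memory. On dense graphs this is nearly-linear time and logarithmic space at once.
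\end{abstract}

\section{Introduction}

Electrical quantities of graphs can be computed very quickly, and they can be computed with very little memory. Laplacian solvers approximate an effective resistance in nearly-linear time~\cite{ST14}, but they store vectors indexed by all the vertices. Other solvers use logarithmic or nearly logarithmic space~\cite{DLT17,MRSV17}, at the price of a much larger polynomial running time. Little is known about how well one can do in both measures together.

The question has a long history for the simplest electrical problem, which is to decide whether the resistance between two vertices is finite. A random walk solves this in $O(mn)$ time and logarithmic space~\cite{AKLLR79}. Broder, Karlin, Raghavan and Upfal~\cite{BKRU94} ran short walks between $S$ random landmarks and obtained time $\Otil(m^2/S)$. Later work improved this for dense graphs, ending with Kosowski's bound of $\Otil(m+n^2/S)$~\cite{Kos13}. For sparse graphs the published bound has remained $\Otil(m^2/S)$.

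Durfee, Gao, Goranci and Peng~\cite{DGGP18} showed that walks between random landmarks carry much more than connectivity. Weighted by the inverses of their lengths, they approximate the Schur complement onto the landmarks. This gave the first sublinear-time data structure for effective resistances in general dynamic graphs. Their walks can be generated one at a time, so the construction can also be read as a small-space algorithm. With $S$ landmarks it uses $\Otil(m)$ walks of length $\Otil(m^2/S^2)$, and so takes time $\Otil(m^3/S^2)$.

\paragraph*{Our results.}
We show that Schur complements can be approximated polynomially faster than the $m^2/S$ bound for connectivity.

\begin{theorem}\label{thm:main}
Let $G$ be an unweighted, undirected simple graph with $m$ edges and no isolated vertices, given as read-only adjacency lists. Let $2\le S\le m$, let $T_0$ be a set of at most $S$ vertices, and let $1/\mathrm{polylog}(m)\le\epsilon<1$. There is a randomized algorithm with space $S\,m^{o(1)}$ and running time
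\[
m^{o(1)}\left(\frac{m^{3/2}}{S^{1/2}}+\frac{m^{2}}{S^{3/2}}\right)
\]
that, with high probability, outputs a set $T\supseteq T_0$ of $\Otil(S)$ vertices and a $(1\pm\epsilon)$-spectral approximation of $\SC(G,T)$ with $\Otil(S)$ edges. In particular, it approximates the effective resistance between two given vertices to within $1\pm\epsilon$ in the same time and space.
\end{theorem}

Up to $m^{o(1)}$ factors, this running time is $m^2/S$ divided by $\min\{S,m/S\}^{1/2}$. The gain is polynomial for $S=m^{\alpha}$ with any fixed $0<\alpha<1$. There is no gain at the endpoint $S=m^{o(1)}$. Our second result covers this endpoint for dense graphs, and it allows weights.

\begin{theorem}\label{thm:dense}
Let $G$ be an undirected simple graph on $n$ vertices with integer weights between $1$ and $n^{O(1)}$, given as read-only adjacency lists sorted by weight. For any $s\ne t$ and $1/n\le\epsilon<1$, a randomized algorithm returns, with probability at least $2/3$, a $(1\pm\epsilon)$-approximation of the $s$--$t$ effective resistance in $\Otil(n^2\epsilon^{-3})$ time and $O(\log n)$ bits of space.
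\end{theorem}

The usual estimator runs a random walk from $s$ to $t$ and back, which can take $\Theta(n^3)$ steps even without weights. Connectivity alone needs $\Omega(m)$ time~\cite[Proposition 3]{Kos13}. So for $m=\Omega(n^2)$ and constant $\epsilon$, the time in Theorem~\ref{thm:dense} is optimal up to logarithmic factors, even among algorithms with unlimited memory.

\subsection{Related Works}

\paragraph*{Time--Space Tradeoffs.}
The steps between~\cite{BKRU94} and~\cite{Kos13} are due to Barnes and Feige~\cite{BF96} and Feige~\cite{Fei97}. A significant improvement of the resulting tradeoff has been considered unlikely~\cite{AJPW23}. Edmonds~\cite{Edm93} proved a lower bound for jumping automata with very little space. Aryanfard et al.~\cite{AHKNV26} recently studied connectivity with bounded memory under edge updates.

Kosowski's algorithm uses the Metropolis walk of Nonaka et al.~\cite{NOSY10}, which changes edge weights in order to cover the graph faster. That change can distort resistances by a polynomial factor. The walk behind Theorem~\ref{thm:dense} interpolates between the Metropolis walk and the ordinary one. What is new is a bound on the resistance that the interpolation adds.

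\paragraph*{Vertex Sparsifiers.}
With nearly-linear space, approximate Schur complements can be computed in nearly-linear time~\cite{KS16,DKPRS17}. From~\cite{DPPR17,DGGP18} we take the idea of growing a walk in both directions and weighting it by its inverse length, and from~\cite{BKRU94,DGGP18} the choice of random terminals. Our hierarchy alternates between taking powers of a walk and sparsifying, as the solver of Peng and Spielman~\cite{PS14} does. Sampling by walks usually bounds the resistance across a walk by its length. We instead use the theorem of Varopoulos and Carne~\cite{Var85,Car85}, which gives roughly the square root of the length.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:overview} describes the algorithm and derives Theorem~\ref{thm:main} from two statements, on accuracy and on cost. These are proved in Sections~\ref{sec:walks} and~\ref{sec:cost}. Section~\ref{sec:dense} proves Theorem~\ref{thm:dense}.

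\section{Preliminaries}\label{sec:prelim}

We work on a word RAM with words of $O(\log n)$ bits, and measure space in words unless we say otherwise. The degree of a vertex and its $i$th incident edge can be read in constant time. Random bits that are needed twice must be stored. The notation $\Otil(\cdot)$ hides factors polylogarithmic in the input size.

Let $\lambda=\lceil\log^2 m\rceil$. A quantity is \emph{negligible} if it is at most $m^{O(1)}e^{-\Omega(\lambda)}$. Our algorithms draw polynomially many Poisson and Bernoulli variables. We treat these draws as exact, since $O(\log n)$ bits of precision suffice.

\paragraph*{Effective Resistance.}
Edge weights are conductances. A graph $A$ has Laplacian $\LL_A$ and energy $\en_A(f)=f^{\top}\LL_Af$. We add graphs by adding weights, and self-loops do not affect $\LL_A$. The effective resistance $\er_A(u,v)$ is the least value of $\sum_e f_e^2/w_e$ over unit $u$--$v$ flows $f$. It satisfies the triangle inequality. We write $B\approx_\epsilon A$ if $(1-\epsilon)\LL_A\preceq\LL_B\preceq(1+\epsilon)\LL_A$. Since $(f(u)-f(v))^2\le\er_A(u,v)\en_A(f)$, every graph $B$ satisfies
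\begin{equation}\label{eq:small}
\LL_B\preceq\Big(\sum_{uv\in B}w_{uv}\,\er_A(u,v)\Big)\LL_A .
\end{equation}

\paragraph*{Schur Complement.}
The Schur complement $\SC(A,T)$ is the graph on $T$ whose energy at $f$ is the least energy in $A$ of an extension of $f$. It preserves resistances within $T$, it can be taken in stages, and it preserves the relation $\approx_\epsilon$. Suppose that every component meets $T$. Let $\MM$ be the block of $\LL_A$ on the eliminated vertices, and let $b_u$ be the vector of weights from $u\in T$ to those vertices. Then the elimination adds weight $b_u^{\top}\MM^{-1}b_v$ to the pair $uv$.

\paragraph*{Spectral Approximation.}
We use the following form of the matrix Chernoff bound~\cite{Tro12,SS11}. The Poisson case is a limit of the independent case.

\begin{lemma}\label{lem:chernoff}
Let $A$ have $m^{O(1)}$ vertices and let $\eta\in(0,1)$. Let $X$ be a sum of independent random weighted edges, or a Poisson process of weighted edges, with $\Ex\LL_X\preceq2\LL_A$. Suppose that every possible edge $uv$, of weight $w$, has $w\,\er_A(u,v)=O(\eta^2/\lambda)$. Then, except with negligible probability,
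$-\eta\LL_A\preceq\LL_X-\Ex\LL_X\preceq\eta\LL_A$.
\end{lemma}

Applying the sparsifier of~\cite{SS11} along a binary tree of batches gives the following standard fact.

\begin{fact}\label{fact:stream}
A stream of $m^{O(1)}$ edges on $N$ vertices, with polynomially bounded weight ratio, can with high probability be reduced to a $(1\pm\eta)$-approximation with $\Otil(N\eta^{-2})$ edges. This takes $\Otil(N\eta^{-2})$ space and $\Otil(\eta^{-2})$ amortized time per edge.
\end{fact}

\section{Overview and Algorithm}\label{sec:overview}

Put $k=m/S$. A walk between random terminals sees about $k$ distinct edges and can take $k^2$ steps. Two examples show where the $m$ walks of~\cite{DGGP18} waste time.
\begin{itemize}
\item On an expander the walks have length about $k$, but there are too many of them. A walk of length $r^2$ typically crosses resistance at most $\Otil(r)$. So about $m/r$ walks of that length should suffice.
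\item On a path the walks have length $k^2$. Few are needed, but each one retraces the same $k$ edges many times. Remembering them should bring its cost down to about $k$.
\end{itemize}
Together the two savings suggest a total cost of $\max_r (m/r)\min\{r^2,k\}=m\sqrt k$. We obtain both from a hierarchy in which each step of one level is a short walk on the level below.

The parameters are
\begin{gather*}
q=\lceil\log^{1/4}m\rceil,\qquad K=2^{\lceil(\log_2 m)/q\rceil},\qquad \eta=\frac{\epsilon}{10q},\qquad \ell=\lambda^3K^2,\\
g_i=4K^{-i},\qquad d_i=(5\lambda^2K)^i,\qquad \rho=\big\lceil\lambda(5\lambda^2)^q\eta^{-2}\big\rceil .
\end{gather*}
We may assume that $m$ is large. Then $K^{q-1}\le m\le K^q$, and both $K$ and $\rho^{O(q)}$ are $m^{o(1)}$.

\paragraph*{Relays and terminals.}
Choose a $\lambda$-wise independent hash function from $E$ to $\{0,\dots,K^q-1\}$. For $0\le i<q$, let $V_i$ be the set of edges whose hash value is divisible by $K^i$, and let $V_q=\emptyset$. We call the elements of $V_i$ the level-$i$ \emph{relays}. Thus $E=V_0\supseteq V_1\supseteq\dots\supseteq V_q$.

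For the analysis, fix in each component of $G$ a closed walk that traverses every edge exactly twice. We call its cyclic sequence of edges the \emph{tour} of the component.

\begin{definition}\label{def:spread}
The relays are \emph{well spread} if, for every $i<q$:
\begin{enumerate}
\item every segment of a tour with exactly $\lambda K^i$ entries has an entry in $V_i$;
\item every segment with at most $\lambda K^i$ entries has at most $4\lambda$ entries in $V_i$;
\item $|V_i|=O(\lambda m/K^i)$.
\end{enumerate}
\end{definition}

By the Chernoff bound for limited independence~\cite{SSS95}, this fails with negligible probability. From now on we fix well spread relays.

For each $i<q$, \emph{select} each $x\in V_i$ independently with probability $p_i=\min\{1,SK^i/m\}$. The set $T$ of terminals consists of $T_0$ and the endpoints of all selected edges. We find $T$ in one pass over the graph and store it. With high probability $|T|=\Otil(S)$.

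\paragraph*{The hierarchy.}
Level $i$ has a weighted graph $Q_i$ on $T\cup V_i$ with no edges inside $T$. Each relay has total weight $g_i$, counting a self-loop. The procedure $\Sample_i(x)$ returns $y$ with probability $Q_i(x,y)/g_i$, and this is how $Q_i$ is defined. Walks at level $i$ take place on a graph $H_i$ derived from $Q_i$. Let $j_0$ be the least integer $j\ge0$ with $K^j\ge m/S^2$.
\begin{itemize}
\item Levels $i<j_0$ are \emph{fresh}. Here $H_i=Q_i$, and a move calls $\Sample_i$ anew.
\item Levels $i\ge j_0$ are \emph{stored}. Here each pair $x\ne y$ independently receives a Poisson number of edges, with mean $\rho Q_i(x,y)/g_i$. Each edge has weight $g_i/\rho$.
\end{itemize}
If some relay receives more than $2\rho$ edges at a stored level, the hierarchy is \emph{broken}, and we do not define the levels above it. Figure~\ref{fig:alg} gives the procedures.

\begin{figure}[ht]
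\centering
\fbox{\begin{minipage}{6.1in}
$\Sample_0(x)$: Pick a uniform endpoint $v$ of the edge $x$. If $v\in T$, return $v$. Otherwise return a uniform edge incident to $v$.

\medskip
$\Walk_i(x)$: Take at most $\ell$ steps from $x$. In a step from a relay $y$:
\begin{enumerate}
\item with probability $H_i(y,z)/(3g_i)$ for each $z\ne y$, move to $z$, and \emph{stop} if $z\in T$;
\item with probability $1/(3K)$, if $y\in V_{i+1}$, \emph{stop} at $y$;
\item with the remaining probability, stay at $y$.
\end{enumerate}

$\Sample_{i+1}(x)$: Run $\Walk_i(x)$. Return the place where it stops, or $x$ if it does not stop.

\medskip
$\Trial_i(x)$: Draw a new, independent copy of $H_0,\dots,H_i$. On it, run $\Walk_i(x)$ twice. Suppose that the walks stop at distinct terminals $a,b$ after $t_1,t_2$ steps, and that $j=t_1+t_2-1$ is at most $\ell$. Then output the edge $ab$ with weight $3g_i/(2jK\rho)$.

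\medskip
\textsc{Main}: For every $i<q$ and $x\in V_i$, run $\Trial_i(x)$ independently $K\rho$ times. Pass the output edges to the sparsifier of Fact~\ref{fact:stream}.
\end{minipage}}
\caption{The algorithm. A trial on a broken hierarchy outputs nothing. Section~\ref{sec:cost} explains how a trial reveals only the part of its hierarchy that it visits.}
\label{fig:alg}
\end{figure}

Let $\PP_i$ be the matrix, indexed by $V_i$, of the steps of $\Walk_i$ that do not stop. It is symmetric and substochastic. For distinct $x,y\in V_{i+1}$,
\begin{equation}\label{eq:Q}
Q_{i+1}(x,y)=\frac{g_{i+1}}{3K}\sum_{t<\ell}\PP_i^t(x,y),
\end{equation}
so $Q_{i+1}$ is indeed undirected. For $a\in T$, let $w_a$ be the vector of weights from $a$ to $V_i$ in $H_i$. Walks that go from one terminal to another are not passed up to level $i+1$. They form a graph $F_i$ on $T$, with
\begin{equation}\label{eq:F}
F_i(a,b)=\frac1{3g_i}\sum_{t<\ell}w_a^{\top}\PP_i^t\,w_b .
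\end{equation}

The first statement that we need says that these graphs add up to the Schur complement, and that their edges are short.

\begin{theorem}\label{thm:hier}
For every fixed $T$, except with negligible probability, the hierarchy is not broken and satisfies:
\begin{enumerate}
\item $F_0+\dots+F_{q-1}\approx_{3q\eta}\SC(G,T)$.
\item For all $i<q$ and $x\in V_i$, the probability that two runs of $\Walk_i(x)$ stop at terminals $a,b$ with $\er_G(a,b)>d_{i+1}$ is negligible.
\end{enumerate}
\end{theorem}

The second bounds the cost of a trial. Let $B=K^{j_0}m/S$.

\begin{lemma}\label{lem:cost}
$\Trial_i(x)$ can be simulated, up to negligible total variation distance, so that it takes time $m^{o(1)}\min\{K^{2i},B\}$ and space $S\,m^{o(1)}$. These bounds fail with negligible probability over the choice of $T$ and the trial.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the trials are unbiased. Fix an unbroken hierarchy. In $\Trial_i(x)$, the first walk stops at $a$ after $t_1$ steps and the second at $b$ after $t_2$ steps with probability
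\[
(\PP_i^{t_1-1}w_a)(x)\cdot(\PP_i^{t_2-1}w_b)(x)\,/\,(3g_i)^2 .
\]
By symmetry of $\PP_i$, the sum over $x$ is $w_a^{\top}\PP_i^{j-1}w_b/(3g_i)^2$. Each $j\le\ell$ arises from $j$ pairs $(t_1,t_2)$, and there are two orders of $a$ and $b$. So $K\rho$ trials from every $x\in V_i$ put expected weight exactly $F_i(a,b)$ on $ab$.

Let $X$ be the sum of all outputs, after dropping every level-$i$ edge $ab$ with $\er_G(a,b)>d_{i+1}$. By Part~2 of Theorem~\ref{thm:hier}, an edge is dropped only with negligible probability. All output edges have weight $O(1)$ and join terminals at resistance at most $m$. Hence, by~\eqref{eq:small}, events of negligible probability change $\Ex\LL_X$ by a negligible multiple of $\LL_{\SC(G,T)}$. Averaging Part~1 over the hierarchy gives $\Ex X\approx_{(3q+1)\eta}\SC(G,T)$.

Given $T$, the trials are independent. For an edge of $X$ from level $i$, weight times resistance is at most
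\[
\frac{3g_i}{2K\rho}\cdot d_{i+1}=\frac{6(5\lambda^2)^{i+1}}{\rho}\le\frac{6\eta^2}{\lambda}.
\]
Lemma~\ref{lem:chernoff} gives $X\approx_{(3q+2)\eta}\SC(G,T)$. After Fact~\ref{fact:stream}, the total error is at most $\epsilon$. A Laplacian solver~\cite{ST14} on the output then gives any one resistance in $\Otil(S)$ time and space, after rescaling $\epsilon$ by a constant.

The memory holds the hash function, the set $T$, the sparsifier and a single trial. We enumerate $V_i$ by one pass over the edges. By Lemma~\ref{lem:cost} and $\min\{K^{2i},B\}\le K^i\sqrt B$, the time is at most
\[
\Otil(m)+m^{o(1)}\sum_{i<q}\frac{m}{K^i}\min\{K^{2i},B\}\le m^{1+o(1)}\sqrt B .
\]
Finally, $B\le K\max\{m/S,\;m^2/S^3\}$, which gives the stated bound. If the algorithm exceeds its time or space bound, we stop it and count this as a failure.
\end{proof}

\paragraph*{Future directions.}
(1) We do not obtain a subquadratic algorithm for effective resistances on sparse graphs in space $m^{o(1)}$, and we know no obstacle to almost-linear time there. A test case is a pair of expanders, each with many edges subdivided into long paths, joined by one more such path. (2) Theorem~\ref{thm:main} is restricted to unweighted graphs. (3) It would be interesting to combine our two theorems into a tradeoff in terms of $n$.

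\section{Properties of Random Walks}\label{sec:walks}

In this section we prove Theorem~\ref{thm:hier}. At a stored level, the number of edges at a relay is Poisson with mean at most $\rho$. So the hierarchy is broken with negligible probability. Walks stay inside components of $G$, and a component without terminals contributes nothing to any $F_i$. We may therefore assume that every component meets $T$.

We compare all levels with one auxiliary graph $\Ghat$. Subdivide each edge $x$ of $G$ by a vertex $x^{(0)}$, giving both halves weight $2$. For each $i\ge1$ and $x\in V_i$, attach a new vertex $x^{(i)}$ to $x^{(i-1)}$ by an edge of weight $g_i$. At level $i$ we identify $x$ with $x^{(i)}$, and we put
\[
A_i=\SC(\Ghat,T\cup V_i),\qquad
\Gamma_i=Q_i+\sum_{j<i}F_j,\qquad
\Gamma_i'=H_i+\sum_{j<i}F_j .
\]
The attached paths are dead ends, so $A_q=\SC(G,T)$. For the same reason, $A_{i+1}$ is obtained from $A_i$ by attaching the level-$(i+1)$ vertices and then eliminating the level-$i$ vertices. Eliminating a vertex of degree $d$ from the subdivided graph creates a clique with weights $2/d$, which matches $\Sample_0$. Hence $\Gamma_0=A_0$.

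We first show that $\ell$ steps are enough for a walk to stop.

\begin{lemma}\label{lem:absorb}
If level $i$ is not broken and $\LL_{\Gamma_i'}\succeq\frac12\LL_{A_i}$, then $\|\PP_i\|\le1-\Omega(\lambda^{-2}K^{-2})$.
\end{lemma}

\begin{proof}
Let $\MM=3g_i(\II-\PP_i)$. For a function $f$ on $V_i$, extended by zero to $T$,
\[
f^{\top}\MM f=\en_{\Gamma_i'}(f)+g_{i+1}\sum_{y\in V_{i+1}}f(y)^2 .
\]
Relays have weighted degree at most $2g_i$, so $\MM\preceq5g_i\II$ and $\PP_i\succeq-\frac23\II$. It remains to bound $\MM$ from below.

Extend $f$ to $\Ghat$ with energy $\en_{A_i}(f)$. For each $x\in V_i$, follow the tour forward from an occurrence of $x$ until it reaches a terminal or an edge of $V_{i+1}$. Call the place reached $y(x)$. This takes at most $\lambda K^{i+1}$ entries and at most one lap. Indeed, on a tour with at least that many entries it follows from Definition~\ref{def:spread}, and on a shorter tour a full lap meets a terminal. For $i=q-1$ every tour is of the shorter kind.

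Let $\pi_x$ be the corresponding walk in $\Ghat$. It descends from $x^{(i)}$ to $x^{(0)}$, follows the tour, and ascends to $y(x)^{(i)}$ if $y(x)$ is a relay. The resistances of its edges sum to $O(\lambda K^{i+1})$. Any segment of at most $\lambda K^{i+1}$ entries has at most $4\lambda K$ entries in $V_i$. So each edge of $\Ghat$ is used $O(\lambda K)$ times by all these walks together, and each relay equals $y(x)$ for $O(\lambda K)$ choices of $x$. By Cauchy--Schwarz,
\[
f(x)^2\le2f(y(x))^2+O(\lambda K^{i+1})\sum_{uv\in\pi_x}w_{uv}(f(u)-f(v))^2 .
\]
Sum over $x$ and multiply by $g_i=Kg_{i+1}=4K^{-i}$. Since $f$ vanishes on $T$, this gives
\[
g_i\|f\|^2\le O(\lambda^2K^2)\Big(g_{i+1}\sum_{y\in V_{i+1}}f(y)^2+\en_{A_i}(f)\Big)\le O(\lambda^2K^2)\,f^{\top}\MM f .\qedhere
\]
\end{proof}

Next, a walk of $\ell\approx K^2$ steps ends only about $K$ hops from its start. We include Carne's proof, because we need the bound for substochastic matrices.

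\begin{lemma}[\cite{Var85,Car85}]\label{lem:carne}
Let $\PP$ be symmetric, nonnegative and substochastic. If $x$ and $y$ are more than $h$ hops apart in the support graph of $\PP$, then $\PP^t(x,y)\le2e^{-h^2/(2t)}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $Z$ be a sum of $t$ independent uniform signs, and let $C_k$ be the $k$th Chebyshev polynomial. The identity $\cos^t\theta=\Ex\cos(Z\theta)$ gives $\PP^t=\Ex\,C_{|Z|}(\PP)$. We have $\|C_k(\PP)\|\le1$, and the $(x,y)$ entry of $C_k(\PP)$ is zero for $k\le h$. So $\PP^t(x,y)\le\Pr[|Z|>h]$, and Hoeffding's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Call a pair in $T\cup V_i$ \emph{far} at level $i$ if its resistance in $\Ghat$ exceeds $d_i$. Let $\delta_i=m(3\ell)^ie^{-\lambda/2}$. Since $(3\ell)^q=m^{2+o(1)}$, every $\delta_i$ with $i\le q$ is negligible. We prove the following by induction, excluding an event of negligible probability at each level:
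\begin{enumerate}
\item[(a)] $\Gamma_i\approx_{3i\eta}A_i$;
\item[(b)] for every $x\in V_i$, $\Sample_i(x)$ is far from $x$ with probability at most $\delta_i$.
\end{enumerate}
Both hold for $i=0$, because $\Gamma_0=A_0$ and $\Sample_0$ crosses resistance at most $1$. Finite resistances in $\Ghat$ are $m^{O(1)}$. So by~\eqref{eq:small}, removing edges of negligible total weight adds at most $\eta$ to an approximation error.

\emph{Sampling.} Suppose that level $i$ is stored. By (b), the far pairs have negligible total weight in $Q_i$, and we may assume that $H_i$ has no far edge. For the other edges, weight times resistance is at most $g_id_i/\rho\le4\eta^2/\lambda$. Lemma~\ref{lem:chernoff} gives
\begin{equation}\label{eq:sampled}
\Gamma_i'\approx_{(3i+2)\eta}A_i .
\end{equation}
At a fresh level $\Gamma_i'=\Gamma_i$, so~\eqref{eq:sampled} holds as well.

\emph{Elimination.} Attach the level-$(i+1)$ vertices to both graphs in~\eqref{eq:sampled} and eliminate $V_i$. The right side becomes $A_{i+1}$. On the left, the eliminated block has inverse $(3g_i)^{-1}\sum_{t\ge0}\PP_i^t$. The weight vector of a terminal $a$ is $w_a$, and that of $x^{(i+1)}$ is $g_{i+1}\mathbf 1_x$. By~\eqref{eq:Q}, \eqref{eq:F} and the definition of $\Sample_{i+1}$, the terms with $t<\ell$ add exactly $Q_{i+1}+F_i$. By Lemma~\ref{lem:absorb}, $\sum_{t\ge\ell}\|\PP_i\|^t$ is negligible, and so is the total weight of the remaining terms. This proves (a) for $i+1$.

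\emph{Displacement.} A run of $\Walk_i(x)$ uses a far edge with probability at most $\ell\delta_i$. Apply Lemma~\ref{lem:carne} with $h=\lambda^2K$ to the matrix $\PP_i$ with its far entries set to zero, and sum over $y$ and $t\le\ell$. Except with probability
\[
\ell\delta_i+2m\ell e^{-\lambda/2}\le\delta_{i+1},
\]
the walk uses no far edge, and every relay it visits is joined to $x$ by at most $h$ edges that are not far. By the triangle inequality, the place where it stops is then within resistance $(h+1)d_i$ of $x^{(i)}$. Now
\[
2(h+1)d_i+2/g_{i+1}\le d_{i+1}.
\]
This proves (b) for $i+1$, and it also proves Part~2 for level $i$. Part~1 is (a) for $i=q$.
\end{proof}

\section{Simulating the Walks in Small Space}\label{sec:cost}

In this section we prove Lemma~\ref{lem:cost}. Fix one call $\Trial_i(x)$.

\subsection{Revealing a Level}

The trial starts with no stored edges. When a walk at a stored level $j$ is about to step from a relay $y$ for the first time in the trial, we \emph{scan} $y$. We call $\Sample_j(y)$ a Poisson number of times, with mean $\rho$. We discard each result that equals $y$ or a relay already scanned at level $j$. For every other result $z$ we record an edge $yz$, in the lists of both ends. The walk then takes its step using the list of $y$.

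By Poisson splitting, the numbers of results equal to the various $z$ are independent, with means $\rho Q_j(y,z)/g_j$. Each pair is decided once, when the first of its ends is scanned. Since $Q_j$ is symmetric, it does not matter which end that is. So, given the lower levels, scanning has the same distribution as reading a graph $H_j$ that was drawn in advance.

We abort if a scan asks for more than $2\rho$ calls, or if a relay has more than $2\rho$ edges. Then one step at level $j\geq 1$ causes at most $2\rho\ell$ steps at level $j-1$. The whole trial thus takes time
\begin{equation}\label{eq:trivial}
\Otil\big((2\rho\ell)^{i+1}\big)=K^{2i}m^{o(1)} .
\end{equation}
In particular there are polynomially many scans, and an abort has negligible probability. Replacing the scans by graphs drawn in advance, from the lowest stored level upward, shows that the simulation is within negligible distance of Figure~\ref{fig:alg}.

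\subsection{Counting the Scans}

A single walk sees few relays, because it stops at its first terminal. A trial is more wasteful: a scan may find a terminal and then not move to it. We show that this does not happen often.

\begin{lemma}\label{lem:hits}
Except with negligible probability, at most $m^{o(1)}$ calls to $\Sample_0$ return a terminal.
\end{lemma}

\begin{proof}
For $j\le i$, let $Y_j$ be the number of calls to $\Sample_j$ that return a terminal. Let $Y_{i+1}\le2$ count the top-level walks that stop at a terminal. Thus, for each $j\le i$, exactly $Y_{j+1}$ level-$j$ walks stop at a terminal.

At a fresh level, a call that returns a terminal ends the walk that made it, so $Y_j=Y_{j+1}$.

At a stored level, call a scan \emph{successful} if one of its calls returns a terminal. The step that follows a successful scan moves to a terminal with probability at least $1/(3\rho)$, whatever happened before. So, except with negligible probability, among any $3\rho\lambda$ consecutive successful scans one is followed by such a move. A scan makes at most $2\rho$ calls, and therefore
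\[
Y_j\le6\rho^2\lambda\,(Y_{j+1}+1).
\]
Iterating over at most $q$ levels gives $Y_0\le\rho^{O(q)}=m^{o(1)}$.
\end{proof}

\begin{lemma}\label{lem:scans}
Except with negligible probability over $T$ and the trial, at most $m^{o(1)}/p_j$ relays are scanned at each stored level $j$.
\end{lemma}

\begin{proof}
The trial depends on $T$ only through the membership tests in $\Sample_0$. Fix the selections made at all levels other than $j$, and reveal the selection bits of level $j$ on demand. If a tested vertex $v$ is not yet known to be in $T$, reveal the unrevealed bits of the edges of $V_j$ at $v$ one at a time, stopping at the first $1$.

The revealed bits are independent, and each equals $1$ with probability $p_j$. Every revealed $1$ makes a different call to $\Sample_0$ return a terminal. Except with negligible probability, there is no run of $\lceil\lambda/p_j\rceil$ zeros. So the number of revealed bits is $O((Y_0+1)\lambda/p_j)$, which is $m^{o(1)}/p_j$ by Lemma~\ref{lem:hits}.

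Every relay that the trial reaches, at any level, is either the start $x$ or was returned by a call to $\Sample_0$. In the second case one of its endpoints was tested and found not to be in $T$. So every scanned relay of level $j$, except perhaps $x$, has a revealed bit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The definition of $j_0$ gives $m/S^2\le K^{j_0}\le Km/S$. Hence
\[
\frac1{p_{j_0}}=\max\Big\{1,\frac{m}{SK^{j_0}}\Big\}\le S
\qquad\text{and}\qquad
\frac{K^{2j_0}}{p_{j_0}}=\max\{K^{2j_0},B\}\le KB .
\]
A fresh level needs $O(1)$ words, for the walk in progress. By Lemma~\ref{lem:scans}, a stored level $j$ needs $m^{o(1)}/p_j\le m^{o(1)}/p_{j_0}$ words. This proves the space bound.

The time bound $K^{2i}m^{o(1)}$ is~\eqref{eq:trivial}. If $i<j_0$, then $K^{2i}\le B$ and we are done. Otherwise the trial makes $m^{o(1)}/p_{j_0}$ scans in total, each with at most $2\rho$ calls. A call at a level above $j_0$ takes at most $\ell=m^{o(1)}$ steps, apart from the scans that it causes, which we have already counted. A call at level $j_0$ uses only fresh levels and takes time $\Otil(\ell^{j_0})=K^{2j_0}m^{o(1)}$. The total is $m^{o(1)}K^{2j_0}/p_{j_0}\le m^{o(1)}B$.
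\end{proof}

\section{Logarithmic Space on Simple Dense Graphs}\label{sec:dense}

In this section we prove Theorem~\ref{thm:dense}. A random walk is slow because it lingers in dense or heavy parts of the graph. We weaken the edges there, and show that this adds little resistance.

Let $W$ be the largest weight and let $J=1+\lfloor\log_2W\rfloor$. For an edge $e$ at $u$, let $\mathrm{rk}(u,e)$ be the number of edges at $u$ of weight at least $w_e$. It can be found by binary search, and in an unweighted graph it is the degree of $u$. For $\Lambda\ge1$, let $G_\Lambda$ be the graph in which $e=uv$ has the weight $c_e$ given by
\[
\frac1{c_e}=\frac1{w_e}+\frac{\mathrm{rk}(u,e)+\mathrm{rk}(v,e)}{\Lambda}.
\]
An edge can gain resistance $\Theta(n/\Lambda)$, so a long path could gain $\Theta(n^2/\Lambda)$. The electrical flow gains far less.

\begin{lemma}\label{lem:cap}
If $s$ and $t$ are connected, then $\er_G(s,t)\le\er_{G_\Lambda}(s,t)\le\er_G(s,t)+16nJ/\Lambda$.
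\end{lemma}

\begin{proof}
The first inequality holds because $c_e\le w_e$. For the second, let $f$ be the unit $s$--$t$ electrical flow in $G$, with potentials $\phi$. We route the same flow in $G_\Lambda$. It suffices to show that
\begin{equation}\label{eq:rank}
\sum_u\sum_{e\ni u}f_e^2\,\mathrm{rk}(u,e)
=\sum_z\ \sum_{u\sim z}\ \sum_{e\ni u:\;w_e\le w_{uz}}f_e^2
\le16nJ .
\end{equation}
The equality uses that $G$ is simple.

Current flows from higher to lower potential. So for every value $\theta$ that is not a potential, the edges whose ends lie on opposite sides of $\theta$ carry total current at most $1$. In particular $|f_e|\le1$, and the potential drop across $e$ is at most $1/w_e$. Integrating over $\theta$ in an interval $I$ gives
\begin{equation}\label{eq:window}
\sum_{e=uv:\;\phi(u),\phi(v)\in I}f_e^2/w_e\le|I| .
\end{equation}

Fix $z$ and $0\le j<J$, and consider the terms of~\eqref{eq:rank} with $2^j\le w_e<2^{j+1}$. Both $uz$ and $e$ have potential drop at most $2^{-j}$. So both ends of $e$ have potentials in the interval of length $4\cdot2^{-j}$ centered at $\phi(z)$. By~\eqref{eq:window}, these edges have $\sum f_e^2\le8$. Each is counted at most twice, once for each end. Summing over $z$ and $j$ proves~\eqref{eq:rank}.
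\end{proof}

Let $\gamma=1+\lfloor\log_2n\rfloor$. We walk on $G_\Lambda$ as follows. At $u$, pick $a$ uniformly from $\{0,\dots,\gamma-1\}$, and pick an integer $i$ uniformly from $[2^a,2^{a+1})$. If $u$ has an $i$th heaviest edge $e$, cross it with probability $2^ac_e/\Lambda$. In all other cases stay at $u$. The probability is at most $1$, because $2^a\le i\le\mathrm{rk}(u,e)$.

A step takes $O(\log n)$ time, and crosses each incident edge $e$ with probability $c_e/(\gamma\Lambda)$. So this is the random walk on $G_\Lambda$ with self-loops that bring every weighted degree to $\gamma\Lambda$. We use two standard facts about such a walk started at $s$~\cite[Chapter 2]{LP16}. The time that it spends at $s$ before reaching $t$ is geometric, with mean
\[
\mu(\Lambda)=\gamma\Lambda\,\er_{G_\Lambda}(s,t).
\]
The expected time to reach $t$ is at most the commute time, which is $n\,\mu(\Lambda)$.

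\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Assume $\epsilon\le1/2$, and let $M=16nJ\gamma/\epsilon$. For $\Lambda=1,2,4,\dots$, run $O(\epsilon^{-2}\log n)$ independent walks from $s$ to $t$, and let $\hat\mu$ be their average time at $s$. At the first $\Lambda$ with $\hat\mu\ge2M$, output $\hat\mu/(\gamma\Lambda)$.

Suppose that $s$ and $t$ are connected, and let $R=\er_G(s,t)$, so $1/(nW)\le R\le n$. Lemma~\ref{lem:cap} says that
\begin{equation}\label{eq:mu}
\gamma\Lambda R\le\mu(\Lambda)\le\gamma\Lambda R+\epsilon M .
\end{equation}
Hence $\mu(1)\le M$, and only $O(\log n)$ powers of two have $\mu(\Lambda)\le8M$. By concentration for sums of geometric variables, with high probability $\hat\mu=(1\pm\epsilon)\mu(\Lambda)$ for all of them.

Assume that this holds. Weights increase with $\Lambda$, so $\mu(2\Lambda)\le2\mu(\Lambda)$. If the algorithm continues past $\Lambda$, then $\mu(\Lambda)\le2M/(1-\epsilon)\le4M$. By induction, every value that it tries has $\mu(\Lambda)\le8M$. When it stops, $\mu(\Lambda)\ge2M/(1+\epsilon)\ge M$. Then~\eqref{eq:mu} gives $(1-\epsilon)\mu(\Lambda)\le\gamma\Lambda R\le\mu(\Lambda)$, and the output is $(1\pm O(\epsilon))R$. We rescale $\epsilon$ by a constant.

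The rounds with $\mu(\Lambda)\le8M$ take $O(\epsilon^{-2}\log^2n)\cdot8nM=\Otil(n^2\epsilon^{-3})$ steps in expectation. We stop after ten times this many steps and output $\infty$. By Markov's inequality this adds error probability at most $1/10$ when $s$ and $t$ are connected. When they are not, it is the right answer. The algorithm stores only its current vertex, the value $\Lambda$ and a constant number of counters, which is $O(\log n)$ bits.
\end{proof}

\end{document}
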